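# On the Directions of Convergence of Subgradients of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** For continuous convex functions on a separable Banach space, we characterize the sets of directions along which the subgradients have no weak\* limit at a given point. They are the $F_{\sigma\delta\sigma}$ sets which, in every hyperplane section, can be covered by countably many d.c. hypersurfaces. For functions that are Gâteaux differentiable off the point, the class is $G_{\delta\sigma}$ instead, and all possible cluster sets of the gradient are found, for all directions at once. For the strong convergence of such gradients, the answer depends on the space. The set of divergence can be any $F_\sigma$ set if the space is infinite-dimensional, and any $G_{\delta\sigma}$ set if it has $\ell_1$ as a quotient. If the dual is separable, some $G_\delta$ sets cannot occur.

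**Keywords** Convexity · Subdifferentials · Strong convergence of subgradients · Cluster sets · Giannessi's question

**Mathematics Subject Classification** Primary 49J52; Secondary 52A41 · 46G05 · 54H05

## 1 Introduction

Giannessi [1] asked whether the gradient of a convex function must converge as a point is approached along a ray, and what happens in infinite dimensions. Planar counterexamples were given in [2–4]. Zagrodny [5] obtained two positive results. By [5, Lemma 3.1], in a reflexive space bounded subgradients converge weakly along every direction at which the directional derivative is Gâteaux differentiable; see also [6, Theorem 24.6]. In particular, the "wrong directions" in $\mathbb R^n$ form a null set. By [5, Theorem 3.1], a strongly convergent subsequence exists under an additional estimate of difference quotients.

To see how far these results can be improved, we ask: *which sets of wrong directions actually occur, and what can the subgradients do along them?* We consider continuous convex functions on a separable Banach space, at a fixed point. For weak\* convergence, the sets of wrong directions are characterized in Theorem 3.2 and Corollary 3.1. For functions that are Gâteaux differentiable off the point, Theorem 3.1 describes the whole map sending a direction to the cluster set of the gradient. Section 4 treats the strong convergence of these gradients. In infinite dimensions, the conclusion of [5, Theorem 3.1] can fail, for every sequence, exactly on a prescribed $F_\sigma$ set of directions (Theorem 4.1). The sets of strong divergence are characterized in spaces having $\ell_1$ as a quotient (Theorem 4.2), and they obey a further restriction when the dual is separable (Theorem 4.3).

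The closest earlier result is Zajíček's description [7] of the sets on which a convex function can fail to be Gâteaux differentiable. It bounds the size of the set of wrong directions, but does not say which sets occur. We know of no earlier answer to that question, even in $\mathbb R^3$. Borwein and Fabian [8] showed that every infinite-dimensional Banach space carries a continuous convex function that is Gâteaux but not Fréchet differentiable at a point. This gives strong divergence along some sequence of points, which need not lie on a ray.

Several tools are borrowed. Lemma 2.2(ii) adapts the Hahn–Sierpiński theorem on convergence sets; see [9, Sect. 23]. Control functions are used as in [10]. Smoothing by a strictly convex or entropic penalty on the dual variable is standard, see [11]; here the penalty varies with the point. The rescaling of an independent sequence in Lemma 4.1 goes back to [12].

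## 2 Preliminaries

Throughout, $X$ is a real separable Banach space with $\dim X\ge2$, and $\mathbb S$ is its unit sphere. Open and closed balls are denoted by $\mathbb B(z,r)$ and $\mathbb B[z,r]$, and $s_+:=\max\{s,0\}$. Our statements concern rays, so they are not affected by renorming. We may therefore assume that the norm is locally uniformly rotund and has a Gâteaux derivative $J(x)$ at each $x\neq0$. If $X^*$ is separable, we also assume that the dual norm is locally uniformly rotund, so that $J$ is norm continuous; see [13, Chap. II].

Let $\mathcal C$ be the class of continuous convex functions on $X$, and let $\mathcal G$ consist of those that are Gâteaux differentiable on $X\setminus\{0\}$. For $f\in\mathcal C$, the map $\partial f$ is monotone, locally bounded and norm-to-weak\* upper semicontinuous. It is a singleton exactly at the points of Gâteaux differentiability [14].

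The base point is always $0$. Let $\Gamma_f(w)$ be the set of weak\* limits of sequences $p_i\in\partial f(t_iw)$ with $t_i\downarrow0$. It is nonempty and weak\* compact. Put
$$W(f):=\{w\in\mathbb S:\ \Gamma_f(w)\text{ is not a singleton}\},\qquad f\in\mathcal C,$$
$$N(f):=\{w\in\mathbb S:\ \nabla f(tw)\text{ has no norm limit as }t\downarrow0\},\qquad f\in\mathcal G.$$

The letter $K$ denotes a nonempty weak\* compact convex subset of $X^*$, with support function $h_K$. Put $K(x):=\partial h_K(x)=\{p\in K:\langle p,x\rangle=h_K(x)\}$, and let $\Sigma(K)$ be the set of $w\in\mathbb S$ for which $K(w)$ is not a singleton. If $K=\partial f(0)$, then upper semicontinuity and monotonicity give
$$\Gamma_f(w)\subset K(w),\qquad\text{hence}\qquad W(f)\subset\Sigma(K).\tag{1}$$
This is the form that [5, Lemma 3.1] takes in our setting.

To treat two kinds of convergence together, we use an auxiliary norm $|\cdot|$ on $X^*$.

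- In the *weak\* mode*, $|p|^2:=\sum_{n\ge1}2^{-n}\langle p,z_n\rangle^2$, where $\{z_n\}$ is dense in $\mathbb S$. This norm induces the weak\* topology on bounded sets.
- In the *strong mode*, which is allowed only if $X^*$ is separable, $|p|:=\|p\|$.

In both modes, $|\cdot|\le\|\cdot\|$, the function $|\cdot|^2$ is strictly convex and weak\* lower semicontinuous, $(X^*,|\cdot|)$ is separable, and $J$ is $|\cdot|$-continuous. In Sects. 2 and 3, distances and topological notions in $X^*$ refer to $|\cdot|$ unless stated otherwise.

We shall use the Ioffe–Tikhomirov formula [15, Theorem 2.4.18]. Suppose that $\Phi:X\times K\to\mathbb R$ is convex and continuous in $x$ and weak\* upper semicontinuous in $p$, and let $f:=\max_{p\in K}\Phi(\cdot,p)$. Then
$$\partial f(x)=\operatorname{cl}^*\operatorname{conv}\bigcup\{\partial_x\Phi(x,p):\ \Phi(x,p)=f(x)\}.\tag{2}$$

A set-valued map $\Gamma$ from $\mathbb S$ to $K$ is *of upper class one* if $\{w:\Gamma(w)\subset V\}$ is an $F_\sigma$ set for every open $V$. A *continuum* is a nonempty compact connected set.

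**Lemma 2.1** *Let $\Gamma$ be of upper class one, and let its values be continua in $K$. Then there is a continuous map $u:\mathbb S\times[0,\infty[\,\to K$ such that, for every $w$, as $s\to\infty$ we have $\operatorname{dist}(u(w,s),\Gamma(w))\to0$, and each point of $\Gamma(w)$ is a cluster point of $u(w,s)$.*

*Proof* Let $\{B_j\}$ be a countable base of $K$ that is closed under finite unions. Write each set $\{w:\Gamma(w)\subset B_j\}$ as a countable union of closed sets. This gives nonempty closed sets $F_i\subset\mathbb S$ and relatively open sets $V_i\subset K$, $i\ge1$, such that for every $w$ the sets $V_i$ with $w\in F_i$ form a base of neighbourhoods of $\Gamma(w)$. We construct $u$ as a composition $\pi\circ\tau$ through a tree.

Let $\mathcal T$ be the metric tree whose vertices are the finite words in the letters $\pm1$. Each nonempty word $a$ is joined to its parent $a'$ by an edge of length one. We write $a|k$ for the first $k$ letters of $a$. Put $O_\emptyset:=K$. For $a$ of length $n\geq1$, put $O_a:=O_{a'}\cap V_n$ if $a$ ends with $1$ and this intersection is nonempty, and $O_a:=O_{a'}$ otherwise. Choose points $p_a\in O_a$.

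For $a$ of length $n\ge1$, let $Q_a\subset O_{a'}$ consist of $p_{a'}$, $p_a$ and one point of each nonempty set $B_j\cap O_a$, $j\le n$. Let $k(a)$ be the largest $k\le n$ such that $Q_a$ lies in one path component of $O_{a|k}$; the value $k=0$ always qualifies. Map the edge from $a'$ to $a$ onto a path in $O_{a|k(a)}$ that goes from $p_{a'}$ to $p_a$ through all points of $Q_a$. This defines a continuous map $\pi:\mathcal T\to K$.

Given $(w,s)$, put
$$\xi_i:=1-s\operatorname{dist}(w,F_i),\qquad \ell:=\min\Big\{s,\ \inf_i\,(i-1+s|\xi_i|)\Big\}.$$
Let $\tau(w,s)$ be the point at depth $\ell$ on the branch whose $i$th letter is $1$ exactly when $\xi_i\ge0$. The function $\ell$ is continuous, since locally only finitely many $i$ matter. If $i-1<\ell$, then $\xi_i\ne0$, so the $i$th letter is constant near $(w,s)$. Hence $\tau$ is continuous. Put $u:=\pi\circ\tau$.

Fix $w$, and let $\alpha$ be the branch whose $i$th letter is $1$ exactly when $w\in F_i$. The sets $O_{\alpha|k}$ form a decreasing base of neighbourhoods of $\Gamma(w)$. Fix $k$. The components of $O_{\alpha|k}$ are relatively open and path connected. One of them contains $\Gamma(w)$, and therefore contains $O_{\alpha|n}$ for some $n\ge k$. Thus $k(a)\ge k$ for every proper extension $a$ of $\alpha|n$, and $\pi$ maps the subtree issuing from $\alpha|n$ into $O_{\alpha|k}$. For large $s$ and all $i\le n$, the sign of $\xi_i$ is the $i$th letter of $\alpha$ and $|\xi_i|\ge1$. So $\ell\ge n$ for large $s$, and $\tau(w,s)$ lies in that subtree. This proves the first assertion.

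Since $\tau(w,0)$ is the root, it also follows that $\tau(w,\cdot)$ covers every edge of $\alpha$. It meets the $n$th edge only at times $s\ge n-1$. If $B_j$ meets $\Gamma(w)$, then it meets the $\pi$-image of the $n$th edge for every $n\ge j$. This proves the second assertion. □

Let $\mathcal D$ be the vector space of differences $\phi=h_1-h_2$ of sublinear functions $h_1,h_2\in\mathcal G$. We call $g:=h_1+h_2$ a *control* of $\phi$. Then $g+a\phi$ is convex for $a\in[-1,1]$. Both $\phi$ and $g$ are Lipschitz, and their gradients are constant on open rays.

**Lemma 2.2** *(i) For every closed $A\subset\mathbb S$ there is a nonnegative $\phi\in\mathcal D$ with $A=\{w\in\mathbb S:\phi(w)=0\}$.*

*(ii) For every $G_{\delta\sigma}$ set $E\subset\mathbb S$ there are $\theta_k\in\mathcal D$ such that $\theta_k\le1$ on $\mathbb S$ and $E=\{w\in\mathbb S:\limsup_k\theta_k(w)>0\}$.*

*Proof* Let $O\subset\mathbb S$ be relatively open, $z\in O$ and $z^*:=J(z)$. By local uniform rotundity, $\{w\in\mathbb S:\langle z^*,w\rangle>1-2r\}\subset O$ for some $r>0$. Take a $C^2$ function $b:\mathbb R\to[0,1]$ equal to $0$ on $]-\infty,1-2r]$ and to $1$ on $[1-r,\infty[$. Then $\|x\|\,b(\langle z^*,x\rangle/\|x\|)$ belongs to $\mathcal D$. Indeed, $b$ is a difference of convex $C^1$ functions, and for such a function $\beta$,
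$$\|x\|\,\beta\Big(\frac{\langle z^*,x\rangle}{\|x\|}\Big)=\max_{|s|\le1}\big[\beta'(s)\langle z^*,x\rangle+(\beta(s)-s\beta'(s))\|x\|\big],$$
which becomes sublinear when a large multiple of the norm is added.

By the Lindelöf property, we obtain $\phi_l\in\mathcal D$, $l\ge1$, mapping $\mathbb S$ into $[0,1]$ and vanishing on $\mathbb S\setminus O$, such that the relative interiors $O_l$ of the sets $\{w\in\mathbb S:\phi_l(w)=1\}$ cover $O$. For (i), take $O:=\mathbb S\setminus A$ and sum the $\phi_l$ with sufficiently small positive coefficients.

For (ii), use (i) to find nonnegative $\chi_l\in\mathcal D$ that are positive on $\mathbb S$ exactly in $O_l$, and put $\zeta_l:=\phi_l-l\sum_{j<l}\chi_j$. All $\zeta_l$ vanish on $\mathbb S\setminus O$. If $w\in O$, then $\zeta_l(w)=1$ for the first $l$ with $w\in O_l$, and $\zeta_l(w)\le0$ for large $l$.

Now write $E=\bigcup_m\bigcap_iO^{m,i}$, where the open sets $O^{m,i}$ decrease in $i$. Let $\{\theta_k\}$ enumerate the corresponding functions $2^{-m}\zeta^{m,i}_l$ over all triples $(m,i,l)$. If $w\in\bigcap_iO^{m,i}$, infinitely many of them equal $2^{-m}$ at $w$. If $w\notin E$, then for each $m$ only finitely many are positive at $w$. □

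## 3 Cluster Sets of Subgradients

Giannessi's question concerns the limit of $\nabla f(tw)$ as $t\downarrow0$. We first show that every continuous field with values in $K$ that approaches $K(w)$ along each ray is asymptotic, along each ray, to the gradient of a convex function.

**Lemma 3.1** *In either mode, let $\Omega\subset X\setminus\{0\}$ be open and $U:\Omega\to K$ be continuous. Then there is $f\in\mathcal C$, with Lipschitz constant at most $1+\sup_{p\in K}\|p\|$, such that $f(0)=0$, $\partial f(0)=K$, and the following hold.*

*(i) At each $x\in\Omega$ the function $f$ is Gâteaux differentiable, and*
$$|\nabla f(x)-U(x)|\le\operatorname{dist}(U(x),K(x))+\omega(x),\qquad\text{where }\lim_{x\to0}\omega(x)=0.$$

*(ii) At each $x\notin\Omega$ the set $\partial f(x)$ is a translate of $K(x)$.*

*Proof* Write $\Omega$ as a union of balls $B_i=\mathbb B(x_i,r_i)$, $i\geq1$, such that $|U(x)-q_i|\le\|x\|$ on $B_i$, where $q_i:=U(x_i)$. Put $M:=1+(\operatorname{diam}K)^2$ and
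$$b_i(s):=(r_i^2-s^2)_+^3,\qquad c_i(s):=\int_0^s(s-v)\,|b_i''(v)|\,dv.$$
The functions $c_i\pm b_i$ are convex, nondecreasing and Lipschitz on $[0,\infty[$, with derivative zero at $0$. Compose $b_i$ and $c_i$ with $\|x-x_i\|$, subtract an affine function from the second composition, and multiply both by the same small positive number. We obtain $2^{-i-1}M^{-1}$-Lipschitz functions $\phi_i,g_i$ with $|\cdot|$-continuous Gâteaux derivatives such that
$$\phi_i>0\text{ on }B_i,\quad\phi_i=0\text{ off }B_i,\quad g_i\pm\phi_i\text{ are convex},\quad g_i(0)=0,\quad\nabla g_i(0)=0.$$
Define
$$\Phi(x,p):=\langle p,x\rangle+\sum_i\big(Mg_i(x)-|p-q_i|^2\phi_i(x)\big),\qquad f(x):=\max_{p\in K}\Phi(x,p).$$
The function $\Phi$ satisfies the assumptions of (2). Moreover, $\nabla_x\Phi(x,p)=p+e(x,p)$, where $\|e(x,p)\|\le1$ and
$$|e(x,p)|\le\omega_0(x):=M\sum_i\big(|\nabla g_i(x)|+|\nabla\phi_i(x)|\big).$$
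The function $\omega_0$ is continuous and $\omega_0(0)=0$.

If $x\notin\Omega$, then all $\phi_i(x)$ and $\nabla\phi_i(x)$ vanish. The set of maximizers is $K(x)$, and $e(x,p)$ does not depend on $p$. Thus (2) gives (ii) and $\partial f(0)=K$.

If $x\in\Omega$, then $\Phi(x,\cdot)$ is strictly concave and has a unique maximizer $p$. By (2), $\nabla f(x)=p+e(x,p)$. Let $q\in K(x)$. Since $\Phi(x,p)\ge\Phi(x,q)$ and $\langle p,x\rangle\le\langle q,x\rangle$, we have
$$\sum_i\phi_i(x)|p-q_i|^2\le\sum_i\phi_i(x)|q-q_i|^2.$$
Hence $|p-q_i|\le|q-q_i|$ for some $i$ with $x\in B_i$, and so $|p-U(x)|\le|q-U(x)|+2\|x\|$. This gives (i) with $\omega(x):=\omega_0(x)+2\|x\|$. □

**Theorem 3.1** *Let $K$ be given, and let $\Gamma$ assign a subset of $X^*$ to each $w\in\mathbb S$. In either mode, the following are equivalent.*

*(a) There is $f\in\mathcal G$ with $\partial f(0)=K$ and $\Gamma_f=\Gamma$ such that every sequence $\{\nabla f(t_iw)\}$ with $w\in\mathbb S$ and $t_i\downarrow0$ has a $|\cdot|$-convergent subsequence.*

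*(b) $\Gamma$ is of upper class one, and each $\Gamma(w)$ is a continuum contained in $K(w)$.*

The requirement on subsequences is automatic in the weak\* mode. In the strong mode it is the relative compactness studied in [5].

*Proof* Assume (a). Then $\Gamma(w)$ is the set of $|\cdot|$-cluster points of $\nabla f(tw)$, and $\operatorname{dist}(\nabla f(tw),\Gamma(w))\to0$. The set $\Gamma(w)$ is compact, because any points $p_i\in\Gamma(w)$ can be approximated within $1/i$ by gradients $\nabla f(t_iw)$ with $t_i<1/i$. It is also the intersection of the nested weak\* continua $\operatorname{cl}^*\{\nabla f(tw):0<t<\delta\}$, so it is weak\* connected. The two topologies agree on it, so it is a continuum. It lies in $K(w)$ by (1).

Let $\mathcal B$ be the family of finite unions of closed $|\cdot|$-balls with rational radii and centres in a countable dense set. For open $V$, we have $\Gamma(w)\subset V$ if and only if there are $D\in\mathcal B$ and $k\geq1$ such that $D\subset V$ and $\nabla f(tw)\in D$ for all $t\in\,]0,1/k]$. For fixed $D$ and $k$ this is a closed condition on $w$, since $D$ is weak\* closed. This proves (b).

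Assume (b). Take $u$ from Lemma 2.1, and apply Lemma 3.1 with $\Omega:=X\setminus\{0\}$ and $U(tw):=u(w,1/t)$. Since $\Gamma(w)\subset K(w)=K(tw)$, we get $|\nabla f(tw)-u(w,1/t)|\to0$ for every $w$. This gives (a). □

In the weak\* mode the map $w\mapsto K(w)$ satisfies (b). Thus, for every $K$, one function gives equality in (1) for all directions. The next theorem finds all the intermediate possibilities for $W(f)$.

**Theorem 3.2** *Let $K$ and $E\subset\mathbb S$ be given.*

*(i) There is $f\in\mathcal G$ with $\partial f(0)=K$ and $W(f)=E$ if and only if $E$ is a $G_{\delta\sigma}$ set contained in $\Sigma(K)$.*

*(ii) There is $f\in\mathcal C$ with $\partial f(0)=K$ and $W(f)=E$ if and only if $E$ is an $F_{\sigma\delta\sigma}$ set contained in $\Sigma(K)$.*

*Proof* We work in the weak\* mode.

*Necessity.* The inclusion is (1). The set $\Gamma_f(w)$ is a singleton exactly when, for each $k$, it lies in an open ball of radius $1/k$ with centre in a fixed countable dense set. For $f\in\mathcal G$, this is an $F_{\sigma\delta}$ condition by Theorem 3.1.

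For $f\in\mathcal C$, we have $w\in W(f)$ exactly when there are two disjoint members of $\mathcal B$, each of which meets $\partial f(tw)$ for arbitrarily small $t>0$. For $D\in\mathcal B$ and $0<a<b$, the set of $w$ such that $\partial f(tw)\cap D\ne\emptyset$ for some $t\in[a,b]$ is closed. Hence $W(f)$ is $F_{\sigma\delta\sigma}$.

*Sufficiency in (i).* For $t>0$, let $\sigma_t(w)$ be the unique maximizer of $\langle p,w\rangle-t|p|^2$ over $K$. By compactness it is continuous in $(t,w)$. Let $\sigma(w)$ be the point of $K(w)$ of least $|\cdot|$-norm. We have $|\sigma_t(w)|\le|\sigma(w)|$, and all cluster points of $\sigma_t(w)$ as $t\downarrow0$ lie in $K(w)$. So $\sigma_t(w)\to\sigma(w)$. Consequently, preimages of open sets under $\sigma$ are $F_\sigma$.

Write $E=\bigcup_{m\ge1}E_m$ with $G_\delta$ sets $E_m$. Put $\lambda(w):=\max\{2^{-m}:w\in E_m\}$ on $E$ and $\lambda:=0$ elsewhere. The sets $\{\lambda<r\}$ are $F_\sigma$. Let $\Theta(p,s,q):=(1-s)p+sq$ on $K\times[0,1]\times K$, and put
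$$\Gamma(w):=\Theta\big(\{\sigma(w)\}\times[0,\lambda(w)]\times K(w)\big).$$
This is a continuum in $K(w)$, and it is a singleton exactly when $w\notin E$.

Let $V$ be open. By compactness, $\Gamma(w)\subset V$ if and only if
$$\sigma(w)\in V_1,\qquad\lambda(w)<r,\qquad K(w)\subset V_2$$
for some triple with $\Theta(V_1\times([0,1]\cap[0,r[)\times V_2)\subset V$. Here $r$ is rational, and $V_1,V_2$ belong to a countable base of $K$ closed under finite unions. Each of the three conditions defines an $F_\sigma$ set, so Theorem 3.1 applies.

*Sufficiency in (ii).* We first show that every $F_{\sigma\delta}$ set is of the form $\{w:w\in C_k\text{ for infinitely many }k\}$ with closed $C_k\subset\mathbb S$. If $\emptyset=F_0\subset F_1\subset\cdots$ are closed, then $\bigcup_jF_j$ is the union of the closed sets
$$\big\{w\in F_j:\ 2^{-l-1}\le\min\{1,\operatorname{dist}(w,F_{j-1})\}\le2^{-l}\big\},\qquad j\ge1,\ l\ge0,$$
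and no point lies in more than two of them. Write the given set as the intersection of a decreasing sequence of $F_\sigma$ sets, decompose each in this way, and list all the pieces as $\{C_k\}$.

Now let $E=\bigcup_{m\ge1}E_m$ with $F_{\sigma\delta}$ sets $E_m$, and take such closed sets $C_{m,k}$ for $E_m$. Let $f_m$ be given by Lemma 3.1 for
$$\Omega_m:=X\setminus\Big(\{0\}\cup\bigcup_kk^{-1}C_{m,k}\Big),\qquad U(tw):=\sigma_t(w).$$
These functions have a common Lipschitz constant $L$. Put $f:=\sum_m2^{-m}f_m$. Then $f'(0;\cdot)=h_K$, so $\partial f(0)=K$. By the sum rule, $\partial f(x)$ contains a translate of each $2^{-m}\partial f_m(x)$, and
$$\partial f(x)\subset\sum_{m\le n}2^{-m}\partial f_m(x)+\mathbb B[0,2^{-n}L]\qquad\text{for all }n.$$

If $w\notin E$, then for each $m$ we have $tw\in\Omega_m$ for small $t$, and $\nabla f_m(tw)\to\sigma(w)$. Hence $\Gamma_f(w)=\{\sigma(w)\}$. If $w\in E_m$, take distinct $p,q\in K(w)$. By Lemma 3.1(ii), for infinitely many $k$ the set $\partial f(w/k)$ contains two points with difference $2^{-m}(p-q)$. So does $\Gamma_f(w)$. □

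The set $K$ can be eliminated from the statement. A *d.c. hypersurface* of a Banach space $Z\oplus\mathbb Rv$ is a set $\{z+\varphi(z)v:z\in Z\}$, where $\varphi$ is a difference of two Lipschitz convex functions on the closed hyperplane $Z$. By Zajíček's theorem [7], a subset of a separable Banach space can be covered by countably many d.c. hypersurfaces if and only if some continuous convex function is Gâteaux differentiable at none of its points.

Call $E\subset\mathbb S$ *thin* if, for every closed affine hyperplane $A\not\ni0$, the section $E_A:=A\cap\{tw:t>0,\ w\in E\}$ can be covered by countably many d.c. hypersurfaces of $A$.

**Corollary 3.1** *The sets $W(f)$ with $f\in\mathcal G$ are exactly the thin $G_{\delta\sigma}$ sets. The sets $W(f)$ with $f\in\mathcal C$ are exactly the thin $F_{\sigma\delta\sigma}$ sets.*

*Proof* We show that $E$ is thin if and only if $E\subset\Sigma(K)$ for some $K$. Restriction to $A$ identifies $X^*$ with the continuous affine functions on $A$. Hence, if $E\subset\Sigma(K)$, then $h_K|_A$ has two distinct supporting affine functions at each point of $E_A$, and $E$ is thin.

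Conversely, let $E$ be thin. Choose countably many hyperplanes $A_j\not\ni0$ such that every ray from $0$ meets one of them. Choose continuous convex functions $\varphi_j$ on $A_j$ that are Gâteaux differentiable at no point of $E_{A_j}$, and put
$$K_{j,n}:=\{p\in X^*:\ \|p\|\le n,\ p\le\varphi_j\text{ on }A_j\}.$$
If $x\in E_{A_j}$, then $K_{j,n}(x)$ has at least two points for large $n$. Define $K$ by $h_K:=\sum2^{-j-n}h_{K_{j,n}}$, the sum being over the nonempty sets. Then $E\subset\Sigma(K)$. □

In the plane, the thin sets are the countable ones. If $\dim X\ge3$ and $x^*\ne0$, then $\mathbb S\cap\ker x^*=\Sigma([-x^*,x^*])$ is a thin uncountable Polish space. So the two classes in the corollary differ. Moreover, the set of good directions always contains a dense $G_\delta$ set, but need not be one; compare [5, Sect. 4].

**Remark 3.1** In Euclidean $\mathbb R^n$, the functions $f\in\mathcal G$ above can be taken real analytic off the origin. Indeed, $f$ is $C^1$ there. Let $\{\chi_j\}$ be a smooth locally finite partition of unity on $\mathbb R^n\setminus\{0\}$ with compact supports. Put $F:=\sum\chi_jf_j$, where the $f_j$ are mollifications of $f$. Then
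$$D^2F\ge\sum_j\big[\nabla\chi_j\otimes\nabla(f_j-f)+\nabla(f_j-f)\otimes\nabla\chi_j+(f_j-f)D^2\chi_j\big].$$
For sufficiently fine mollifications, $D^2F>-I$ and $|F-f|+\|\nabla F-\nabla f\|<\|x\|^2$. Analytic functions are dense in the fine $C^2$ topology [16], so these inequalities also hold for some analytic $F$. The function $F+\|x\|^2$, extended continuously to $0$, is convex on every line missing $0$, hence convex. It has the same subdifferential at $0$ and the same cluster sets as $f$.

## 4 Directions of Strong Convergence

From now on, $X^*$ carries its dual norm. For $f\in\mathcal G$, the conditions
$$\|\nabla f(tw)-\nabla f(t'w)\|\le1/m\quad\text{for all }t,t'\in\,]0,1/k]$$
are closed in $w$. By the Cauchy criterion,
$$N(f)\text{ is a }G_{\delta\sigma}\text{ set}.\tag{3}$$
In infinite dimensions it need not be thin.

**Lemma 4.1** *Let $\dim X=\infty$. There is a $1$-Lipschitz, everywhere Gâteaux differentiable convex function $\psi$, with $\psi(0)=0$, $\nabla\psi(0)=0$ and $\psi>0$ off the origin, such that for every $w\in\mathbb S$ we have $\|\nabla\psi(tw)\|=1$ for all but at most one $t>0$.*

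*Proof* Take a linearly independent sequence $\{u_n\}$ that is dense in $X$. If $p,q\in X^*$ are distinct, then, after interchanging them if necessary, density gives
$$\langle p,u_n\rangle>1>\langle q,u_n\rangle\quad\text{for some }n.\tag{4}$$
Choose $c_n>0$ inductively so that $a_n:=c_n\|u_n\|u_n$ satisfies $\|a_n\|\le2^{-n}\min\{1,m_1,\dots,m_{n-1}\}$, where
$$m_k:=\min\Big\{\Big\|\sum_{n\le k}\lambda_na_n\Big\|:\ \max_{n\le k}|\lambda_n|=1\Big\}>0.$$
If $\sum_n\lambda_na_n=0$ and $|\lambda_n|\le C$, then $m_k\max_{n\le k}|\lambda_n|\le C2^{-k}m_k$ for all $k$, so all $\lambda_n$ vanish. Thus expansions in $\{a_n\}$ with bounded coefficients are unique. Put
$$G(p):=\tfrac12\sum_nc_n(\langle p,u_n\rangle-1)_+^2,\qquad\psi(x):=\max_{\|p\|\le1}\big(\langle p,x\rangle-G(p)\big).$$
The function $G$ is weak\* continuous on bounded sets, and $0\le G(p)\le\|p\|^2/2$. By (4) it is affine on no segment, so it is strictly convex. By (2), $\nabla\psi(x)$ exists and is the unique maximizer. All assertions but the last now follow.

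The Gâteaux derivative of $G$ is
$$\nabla G(p)=\sum_n\lambda_n(p)a_n,\qquad\lambda_n(p):=\frac{(\langle p,u_n\rangle-1)_+}{\|u_n\|}\in[0,\|p\|].$$
Suppose that $t,t'>0$ and that $p=\nabla\psi(tw)$ and $q=\nabla\psi(t'w)$ lie in the open unit ball. Then $tw=\nabla G(p)$ and $t'w=\nabla G(q)$, so $t'\lambda_n(p)=t\lambda_n(q)$ for all $n$. By (4), $p=q$, and hence $t=t'$. □

**Theorem 4.1** *Let $\dim X=\infty$ and let $E\subset\mathbb S$ be an $F_\sigma$ set. There is a Lipschitz $f\in\mathcal G$ with $W(f)=\emptyset$ and $N(f)=E$ such that, for $w\in E$, no sequence $\{\nabla f(t_iw)\}$ with $t_i\downarrow0$ converges in norm.*

*Proof* Write $E=\bigcup_{m\ge1}A_m$ with closed $A_m$. Take $\phi_m$ from Lemma 2.2(i) for $A_m$, scaled so that it and its control $g_m$ are $1$-Lipschitz. Put
$$f_m:=g_m+\sqrt{\phi_m^2+\psi^2}=\max\{g_m+a\phi_m+b\psi:\ a^2+b^2=1,\ b\ge0\}.$$
This function is convex and $3$-Lipschitz. It belongs to $\mathcal G$, since $\psi>0$ off the origin. We have
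$$\nabla f_m(tw)=\nabla g_m(w)+a\nabla\phi_m(w)+b\nabla\psi(tw),$$
where $(a,b)$ is the unit vector in the direction of $(\phi_m(w),\psi(tw)/t)$. This vector equals $(0,1)$ if $w\in A_m$, and tends to $(1,0)$ otherwise.

Let $f:=\sum_m2^{-m}f_m$ and $\lambda(w):=\sum_{m:\,w\in A_m}2^{-m}$. By dominated convergence, $f\in\mathcal G$ and $\nabla f(tw)-\lambda(w)\nabla\psi(tw)$ converges in norm as $t\downarrow0$. The functionals $\nabla\psi(tw)$ tend to $0$ weak\* and eventually have norm one. Since $\lambda(w)>0$ exactly on $E$, the theorem follows. □

The case $E=\mathbb S$ shows that assumption (14) of [5, Theorem 3.1] cannot be dropped, even if we are free to choose both the direction and the sequence. We show next that in spaces such as $\ell_1$ and $L_1[0,1]$, (3) is the only restriction on $N(f)$.

**Theorem 4.2** *Suppose that $X$ has a quotient isomorphic to $\ell_1$. Then the sets $N(f)$, $f\in\mathcal G$, are exactly the $G_{\delta\sigma}$ subsets of $\mathbb S$. Each of them is obtained from a Lipschitz $f$ with $W(f)=\emptyset$.*

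*Proof* Let $E$ be $G_{\delta\sigma}$. Take $\theta_k$ from Lemma 2.2(ii), with controls $g_k$. Choose $\eta_k\in\,]0,2^{-k}]$ such that $\eta_k\theta_k$ and $\eta_kg_k$ are $2^{-k}$-Lipschitz, and integers $n_k\ge3e^{2/\eta_k}$. The separable space $Y:=(\sum_k\ell_\infty^{n_k})_{\ell_1}$ is a quotient of $\ell_1$. Hence there is a linear surjection $T=(T_k):X\to Y$ with $\|T\|\le1$. Its adjoint embeds $Y^*=(\sum_k\ell_1^{n_k})_{\ell_\infty}$ isomorphically in $X^*$.

*The function.* Let $\kappa(s):=\sqrt{1+s_+^2}-1$. This is a convex $C^1$ function with $0\le\kappa'\le1$ and
$$s_+-1\le\kappa(s)\le\min\{s_+,\ s_+^2/2\}.\tag{5}$$
For $1\le j\le n_k$, put $\gamma_{k,j}(x):=4^{-k-j}\kappa(4^{k+j}\theta_k(x))$. Since $\kappa$ is a supremum of affine functions with slopes in $[0,1]$, each $\gamma_{k,j}+g_k$ is convex.

We use the Gibbs formula: for $y\in\mathbb R^n$,
$$\Lambda(y):=\log\Big(\frac1n\sum_je^{y_j}\Big)=\max_\mu\big(\langle\mu,y\rangle-R(\mu)\big),\qquad R(\mu):=\sum_j\mu_j\log(n\mu_j)\ge0.$$
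The maximum is over probability vectors. It is attained at $\mu=\nabla\Lambda(y)$, whose coordinates are proportional to $e^{y_j}$, and there $R(\mu)=\langle\mu,y\rangle-\Lambda(y)\le2\|y\|_\infty$.

Put $f(0):=0$ and, for $x\ne0$,
$$y^k_j(x):=\frac{\eta_k^{-1}(T_kx)_j+\gamma_{k,j}(x)}{\|x\|},\qquad f(x):=4\|x\|+\sum_k\eta_k\big(\|x\|\Lambda(y^k(x))+g_k(x)\big).$$
Let $\mu^k(x):=\nabla\Lambda(y^k(x))$ and $\mu(x):=(\mu^k(x))_k\in Y^*$. As $0\le\gamma_{k,j}(x)\le\|x\|$, we have
$$\eta_kR(\mu^k(x))\le2\frac{\|T_kx\|_\infty}{\|x\|}+2\eta_k,\qquad\sum_k\eta_kR(\mu^k(x))\le4.\tag{6}$$
Fix $x_0\ne0$ and $\mu:=\mu(x_0)$. By (6), the function
$$x\mapsto\langle\mu,Tx\rangle+\sum_k\eta_k\sum_j\mu^k_j(\gamma_{k,j}+g_k)(x)+\Big(4-\sum_k\eta_kR(\mu^k)\Big)\|x\|$$
is convex and $7$-Lipschitz. By the Gibbs formula it is a minorant of $f$, and it equals $f$ at $x_0$ and at $0$. Hence $f$ is convex and Lipschitz.

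*The gradient.* The derivative of the $k$th term of the series defining $f$ is $T_k^*\mu^k(x)+r_k(x)$, where
$$r_k(x):=\eta_k\Big(\sum_j\mu^k_j(x)\nabla\gamma_{k,j}(x)+\nabla g_k(x)-R(\mu^k(x))J(x)\Big).$$
On any closed segment missing $0$, (6) bounds the derivatives of the terms along the segment by a summable sequence. So $f\in\mathcal G$ and
$$\nabla f(x)=T^*\mu(x)+4J(x)+\sum_kr_k(x).$$

Fix $w\in\mathbb S$, and put $\nu^k:=\nabla\Lambda(\eta_k^{-1}T_kw)$. The coordinates of $\mu^k(tw)$ are proportional to $\nu_j^ke^{a_j}$, where
$$a_j:=\gamma_{k,j}(tw)/t\in[0,\theta_k(w)_+].\tag{7}$$
For fixed $k$, as $t\downarrow0$ we have $a_j\to0$ and $\|\nabla\gamma_{k,j}(tw)\|\to0$. Thus $\mu^k(tw)\to\nu^k$. By (6) and dominated convergence, $\sum_kr_k(tw)$ converges in norm. It follows that $\nabla f(tw)$ converges weak\*, and that it converges in norm if and only if
$$\sup_k\|\mu^k(tw)-\nu^k\|_1\to0\quad\text{as }t\downarrow0.\tag{8}$$

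*The directions.* By (7), $\|\mu^k(tw)-\nu^k\|_1\le e^{\theta_k(w)_+}-1$ for all $t$. If $w\notin E$, this bound tends to zero as $k\to\infty$, and (8) holds.

Let $w\in E$. There is $\epsilon>0$ such that $\theta:=\theta_k(w)\ge\epsilon$ for infinitely many $k$. Fix such a $k$. Since $\nu^k_j\le e^{2/\eta_k}/n_k\le1/3$, there is $l$ with $\beta:=\sum_{j>l}\nu^k_j\in[1/3,2/3]$. Take $t:=4^{-k-l}/\theta\le4^{-k}/\epsilon$. Then $a_j=\theta\,\kappa(4^{j-l})/4^{j-l}$. By (5), $a_j\le\theta/2$ for $j\le l$, and $a_j\ge3\theta/4$ for $j>l$. Hence
$$\sum_{j>l}\big(\mu^k_j(tw)-\nu^k_j\big)\ge\frac{e^{\epsilon/4}\beta}{e^{\epsilon/4}\beta+1-\beta}-\beta\ge\frac29\big(1-e^{-\epsilon/4}\big).$$
So (8) fails, and $N(f)=E$. □

The last theorem does not extend to Hilbert spaces. There, convergence along a suitable meagre set of directions forces generic convergence.

**Theorem 4.3** *Suppose that $X^*$ is separable, and let $H_1,H_2,\dots$ be closed linear hyperplanes with dense union. If $f\in\mathcal G$ and $\nabla f(tw)$ converges in norm as $t\downarrow0$ for all nonzero $w\in\bigcup_jH_j$, then it does so for all $w$ in a residual subset of $X$. In particular, the $G_\delta$ set $\mathbb S\setminus\bigcup_jH_j$ is not of the form $N(f)$ with $f\in\mathcal G$.*

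*Proof* Let $K:=\partial f(0)$, and let $L>0$ be a Lipschitz constant of $f$ near $0$. Fix $\epsilon>0$ and a nonempty open set $O\subset X\setminus\{0\}$. By the Cauchy criterion, it suffices to find $q\in X^*$ and a nonempty open subset of $O$ on which
$$\limsup_{t\downarrow0}\|\nabla f(tw)-q\|\le7\epsilon.\tag{9}$$

Since $X^*$ is separable, $h_K$ is Fréchet differentiable at some point of $O$, and its subdifferential is norm upper semicontinuous there [14]. Shrinking $O$, we get $q$ such that $K(w)\subset\mathbb B[q,\epsilon]$ for all $w\in O$. Some $H:=H_j=\ker x^*$ meets $O$. By the assumption and (1), the relatively closed sets
$$\{w\in H\cap O:\ \|\nabla f(tw)-q\|\le2\epsilon\text{ for all }t\in\,]0,1/k]\},\qquad k\ge1,$$
cover $H\cap O$. By the Baire theorem, one of them contains $H\cap\mathbb B[z,r]$ for some $z\in H$ and $r>0$.

Let $w\in O$ and $\|w-z\|<\epsilon r/(2L)$. Let $t$ be small and let $v\in H$, $\|v\|\le1$. Put $p:=\nabla f(tw)-q$ and $p':=\nabla f(t(z+rv))-q$. Monotonicity gives $\langle p'-p,z+rv-w\rangle\ge0$, so
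$$r\langle p,v\rangle\le r\|p'\|+2L\|z-w\|\le3\epsilon r.$$
By the Hahn–Banach theorem, $\nabla f(tw)=q+s_tx^*+e_t$, where $\|e_t\|\le3\epsilon$ and the numbers $s_t$ are bounded. If $s$ is a cluster value of $s_t$ as $t\downarrow0$, then weak\* compactness and (1) give $q+sx^*+e\in K(w)$ for some $e$ with $\|e\|\le3\epsilon$. Hence $\|sx^*\|\le4\epsilon$, and (9) follows.

The last assertion holds because $\bigcup_jH_j$ is meagre. □

## 5 Conclusions

1. For continuous convex functions on a separable Banach space, the inclusion (1), which underlies [5, Lemma 3.1], can be supplemented only by a Borel condition on the set of wrong directions; see Theorem 3.2. In $\mathbb R^n$, the sets on which Giannessi's limit can fail, for functions differentiable off the base point, are exactly the thin $G_{\delta\sigma}$ sets. Analyticity off that point gives no improvement.

2. For $f\in\mathcal G$, Theorem 3.1 describes all maps of weak\* cluster sets. If $X^*$ is separable, it also describes all maps of strong cluster sets, provided that relative compactness holds along every direction.

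3. An unconditional basis is either shrinking, so that the dual is separable, or the space has a complemented copy of $\ell_1$ [17, Theorem 3.3.1]. Hence, by Theorems 4.2 and 4.3, in a space with an unconditional basis all $G_{\delta\sigma}$ sets occur as $N(f)$ if and only if the dual is nonseparable.

4. In $\ell_2$, the sets $N(f)$ include all $F_\sigma$ sets but not all $G_\delta$ sets. We have not obtained a complete description of them in $\ell_2$, nor in $C[0,1]$.
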